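\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{ROP inception beyond rank one:\\ sharp limits of the sign product embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign product embedding (SPE) of Delogne, Schellekens and Jacques estimates $x^\top Ux$ from a quadratic sketch of a signal $x$ and the signs of the sketch of a rank-one pattern $U$. We determine how far it extends to patterns of higher rank, for all sketches whose measurement matrices have rank at most $q\ge2$; the original sketch has $q=2$. On $30q$-sparse signals, the SPE fails at distortion $1/(8q)$ for some pattern of rank two, with probability at least $c/q^2$, whatever the number and the law of the measurements. For even $q$ and in the limit of large dimension, we find two optimal constants exactly. The least relative bias over positive semidefinite patterns is $1/(q-1)$, and the best $\ell_1/\ell_2$ isometry ratio on matrices of bounded rank is a quotient of gamma functions. Both follow from sharp inequalities for Gaussian quadratic forms. Finally, if the terms of the sign product may carry negative weights, rank $q=O(\log(1/\delta))$ gives bias at most $\delta$ for all patterns. In large dimension, this rank is optimal up to a factor $\log\log(1/\delta)$.
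\end{abstract}

\section{Introduction}

Quadratic random sketches record the squares $(a_i^\top x)^2$ of random projections of a signal $x$. These are rank-one projections (ROP) of the matrix $xx^\top$~\cite{CCG,CZ}, and an optical processing unit computes them cheaply, although it does not reveal the vectors $a_i$~\cite{OPU}. It is therefore useful to extract information from such sketches alone.

Delogne, Schellekens and Jacques~\cite{DSJ} showed how to do so with the debiased ROP (DROP) operator $\mathcal B$, whose entries are differences of two ROPs. For a fixed unit vector $u$, a multiple of $\scp{\sign\mathcal B(uu^\top)}{\mathcal B(xx^\top)}$ is, with high probability, within $\delta\|x\|^2$ of $\scp ux^2$ for all $k$-sparse $x\in\R^n$. This takes $m=O(\delta^{-2}k\log\frac n{k\delta})$ measurements, and is a form of the \emph{sign product embedding} (SPE) of~\cite{JDD}.

Their most accurate classifier lies outside this theory. It takes the sign of an average of sketches, that is, of $\mathcal B(U)$ for a second-moment matrix $U$ of high rank. In a sequel with Daudet~\cite{DSDJ}, they report numerical tests suggesting that the SPE could hold for matrices of rank above one. If only the lifted signal $xx^\top$ is replaced by such a matrix, this follows by linearity. The question lies with the pattern $U$, which passes through the sign.

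In this work, we show that the SPE fails for patterns of rank two, and that no choice of measurement matrices of bounded rank repairs it (see Sec.~\ref{sec:limits}). With matrices of rank at most $q$, a distortion of order $1/q$ remains however large $m$ is. For even $q$ and dimension tending to infinity, we compute exactly the best relative bias and the best $\ell_1/\ell_2$ isometry ratio. Both are attained by summing $q/2$ entries of the DROP. We then show that reversing some of the signs, independently of the pattern, lowers the rank needed for distortion $\delta$ from order $1/\delta$ to $O(\log(1/\delta))$, at a small cost in $m$ (see Sec.~\ref{sec:constr}).

The closest earlier results concern particular random constructions. Mroueh and Rosasco~\cite{MR} used signs of differences of ROPs for rank-one matrices. Chi and Fu~\cite{CF} applied them to low-rank covariances and showed that the mean back-projection has the right principal subspace. Delogne and Jacques~\cite{DJ} study signs of ROPs of orthogonal projectors. Random ROPs satisfy $\ell_1/\ell_2$ isometry bounds with a constant ratio~\cite{CCG,CZ,FS}, while full-rank Gaussian measurements allow one-bit estimation of low-rank matrices with arbitrarily small distortion~\cite{FL}. Non-Gaussian one-bit measurements are known to be biased~\cite{ALPV}, and random thresholds (dithering) are a remedy when a bound on the norm of the input is available~\cite{DM}. Like~\cite{DSJ}, we consider undithered signs only. To our knowledge, lower bounds on the SPE that cover every sketch of a given rank are new, as are the optimal constants.

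\section{Sketching with pooled rank-one projections}

All matrices are real, and $\scp\cdot\cdot$ is the Frobenius inner product. The letters $c,C$ denote positive absolute constants, and $\Sigma_k$ is the set of $k$-sparse vectors of $\R^n$. A \emph{sketch of rank $q$} is a map
\[
\mathcal C(X)=\big(\scp{A_i}X\big)_{i=1}^m,
\]
where the $A_i$ are symmetric $n\times n$ matrices of rank at most $q$. Each entry is thus a linear combination of at most $q$ ROPs. A \emph{pattern} is a symmetric matrix $U$ with $\|U\|_F=1$. The SPE for $U$, with distortion $\delta$ and scaling $\kappa$, reads
\begin{equation}\label{eq:spe}
\Big|\frac\kappa m\scp{\sign\mathcal C(U)}{\mathcal C(xx^\top)}-x^\top Ux\Big|\le\delta\|x\|^2\qquad\text{for all }x\in\Sigma_k.
\end{equation}
For $U=uu^\top$ and $\mathcal C=\mathcal B$, this is the property proved in~\cite{DSJ}.

To separate bias from sampling error, we call \emph{ensemble of rank $q$} a random symmetric matrix $A$ of rank at most $q$ with $0<\E\|A\|_F<\infty$, and we set
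\begin{equation}\label{eq:TN}
T(U)=\E\big[\sign(\scp AU)\,A\big],\qquad N(U)=\E|\scp AU|=\scp{T(U)}U.
\end{equation}
If the $A_i$ are independent copies of $A$, then $\frac1m\scp{\sign\mathcal C(U)}{\mathcal C(xx^\top)}$ tends to $x^\top T(U)x$ as $m\to\infty$. A fixed nonzero sketch is also an ensemble, with $A$ uniform over $A_1,\dots,A_m$. In that case these two quantities are equal and $N(U)=\frac1m\|\mathcal C(U)\|_1$. Lower bounds for ensembles therefore apply to fixed sketches of every size.

The extremal ensemble will be the \emph{$p$-pooled DROP}, of rank $q=2p$:
\begin{equation}\label{eq:pool}
A=\sqrt{\frac\pi{8p}}\ \sum_{j=1}^p\big(a_ja_j^\top-b_jb_j^\top\big),\qquad a_j,b_j\sim\mathcal N(0,I_n)\text{ independent}.
\end{equation}
For $p=1$ it is a multiple of the DROP. It is computed by adding and subtracting ROPs, so the random vectors may stay hidden. Its constants involve the function
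\[
\gamma(z)=\sqrt{\frac2z}\ \frac{\Gamma(\frac{z+1}2)}{\Gamma(\frac z2)},\qquad z>0,
\]
which equals $\E\sqrt{\chi_z^2/z}$ and increases to $1$.

\section{Signal estimation beyond rank-one patterns}
\label{sec:limits}

Our first result is that no sketch of bounded rank satisfies the SPE with arbitrarily small distortion for patterns of rank two. All proofs are in App.~\ref{sec:proofs}.

\begin{proposition}[Failure at rank two]\label{prop:two}
Let $q\ge2$ and $n\ge k\ge30q$. Let $\mathcal C$ be a random sketch of rank $q$, with any $m$ and any joint law of $A_1,\dots,A_m$. There is a fixed positive semidefinite (PSD) pattern $U$ of rank two such that, with probability at least $c/q^2$, no $\kappa\in\R$ satisfies~\eqref{eq:spe} with $\delta=1/(8q)$.
\end{proposition}

The scaling $\kappa$ may depend on both the pattern and the sketch, so renormalising does not help. The bound on the probability does not decay with $m$, in contrast with the exponentially small failure probability of~\cite{DSJ}. For the DROP and all other sketches of rank two, the distortion $1/16$ is thus out of reach.

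The optimal constant can be found exactly if the bias is measured relative to $x^\top Ux$. Say that an ensemble has \emph{relative bias at most $\delta$} if, for every PSD pattern $U$, there is $\kappa\ge0$ such that
\begin{equation}\label{eq:rel}
(1-\delta)\,x^\top Ux\le\kappa\,x^\top T(U)x\le(1+\delta)\,x^\top Ux\qquad\text{for all }x\in\R^n.
\end{equation}
Let $\delta_{n,q}$ be the infimum of such $\delta$ over all ensembles of rank $q$. The choice $\kappa=0$ gives $\delta_{n,q}\le1$.

\begin{proposition}[Optimal relative bias]\label{prop:rel}
For every $q\ge2$,
\[
\liminf_{n\to\infty}\delta_{n,q}\ge\frac1{q-1}.
\]
If $q$ is even, the $(q/2)$-pooled DROP has relative bias at most $1/(q-1)$ in every dimension, so that $\delta_{n,q}\to1/(q-1)$.
\end{proposition}

In the limit, ensembles of rank two therefore admit no nontrivial relative guarantee over all PSD patterns, and the best guarantee at rank four is $\pm1/3$.

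The sign product of a pattern with itself is the $\ell_1$-norm of its sketch. Its comparison with the Frobenius norm is the isometry property behind the recovery results of~\cite{CCG,CZ,FS}. Here too the optimum is explicit.

\begin{proposition}[Optimal isometry ratio]\label{prop:rip}
Let $q\ge1$ and $1\le r\le n$. If an ensemble of rank $q$ satisfies $0<N_-\le N(U)\le N_+$ for all PSD patterns of rank at most $r$, then
\[
\frac{N_+}{N_-}\ge\frac{\gamma(rq/2)}{\gamma(q/2)}\Big(1+\frac{r+1}n\Big)^{-1/2}.
\]
If $q$ is even, the $(q/2)$-pooled DROP satisfies $\gamma(q/2)\le N(U)\le\gamma(rq/2)$ for all patterns of rank at most $r$, PSD or not.
\end{proposition}

For fixed $r$ and $n\to\infty$, the Gaussian DROP is thus optimal among all ensembles of rank two. Its ratio is $\pi/\sqrt8\approx1.11$ at $r=2$, and increases to $\sqrt{\pi/2}\approx1.25$ with $r$.

We obtain the three lower bounds by testing the sketch on random patterns $\sum_i\lambda_ig_ig_i^\top$ with Gaussian $g_i$. Only the eigenvalues of the measurement matrices then matter. These are arbitrary, so the resulting quadratic forms need not be centred or symmetric. The following inequalities handle them.

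\begin{proposition}[Gaussian quadratic forms]\label{prop:quad}
Let $\mu\in\R^q\setminus\{0\}$, and let $Y_1,Y_2,\dots$ be independent copies of $Y=\sum_{j=1}^q\mu_jg_j^2$, where the $g_j$ are independent standard normal variables.
\begin{enumerate}
\item[(a)] For every integer $r\ge1$,
\[
\E|Y_1+\dots+Y_r|\ge\sqrt r\ \frac{\gamma(rq/2)}{\gamma(q/2)}\ \E|Y|.
\]
\item[(b)] If $\sum_j\mu_j=0$ and at least three $\mu_j$ are nonzero, then $Y$ has a continuous density $f$, and
\[
2f(0)\,\E Y^2\ge\frac q{q-2}\,\E|Y|.
\]
\end{enumerate}
Both are equalities when half of the $\mu_j$ equal $1$ and the other half equal $-1$.
\end{proposition}

\section{Constructions}
\label{sec:constr}

We now give two sketches that handle patterns of every rank. The first is the pooled DROP itself.

\begin{proposition}[Pooling]\label{prop:pool}
Consider the $p$-pooled DROP and a fixed pattern $U$.
\begin{enumerate}
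\item[(a)] $T(U)$ is proportional to $U$ if and only if all nonzero eigenvalues of $U$ have the same modulus.
\item[(b)] Let $p\ge2$ and $0<\delta<1$. With $m\ge C\delta^{-2}k\log(en/k)$ independent measurements, \eqref{eq:spe} holds with $\kappa=1$ and distortion $\delta+\frac1{p-1}$, with probability at least $1-2\exp(-c\delta^2m)$.
\end{enumerate}
\end{proposition}

Part (b) shows that the order $1/q$ in Prop.~\ref{prop:two} is correct. Part (a), with $p=1$, identifies the patterns for which a rescaling makes the estimator of~\cite{DSJ} unbiased. They include the normalised orthogonal projectors. For linearly independent $y$ and $z$, the pattern proportional to $yy^\top-zz^\top$, a matrix proposed in~\cite{DSDJ} for change detection, is among them exactly when $\|y\|=\|z\|$.

To reach distortion $\delta$, pooling spends about $1/\delta$ ROPs per measurement. Positive weights in the sign product cannot improve this order, since they can be absorbed in the $A_i$. Negative weights can. The second construction mixes several pool sizes and cancels their biases by Richardson extrapolation, as in the generalised jackknife~\cite{SGO}.

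\begin{proposition}[Pooling with reversed signs]\label{prop:rich}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There are a random integer $p\le C_\varepsilon\log(1/\delta)$, a function $\omega(p)\in\{\pm1\}$ and a number $\kappa>0$, all depending only on $\varepsilon$ and $\delta$, with the following property. Draw $(p_i,A_i)_{i=1}^m$ independently, with $p_i$ distributed as $p$ and $A_i$ a $p_i$-pooled DROP. Fix a pattern $U$ of any rank. Provided that
\[
m\ge C\delta^{-2-\varepsilon}k\log(en/k),
\]
we have, with probability at least $1-2\exp(-c\delta^{2+\varepsilon}m)$,
\[
\Big|\frac\kappa m\sum_{i=1}^m\omega(p_i)\sign(\scp{A_i}U)\,x^\top A_ix-x^\top Ux\Big|\le\delta\|x\|^2\qquad\text{for all }x\in\Sigma_k.
\]
The bias of this estimator is at most $\delta\|x\|^2/2$ for every $x\in\R^n$.
\end{proposition}

The estimator keeps one bit per measurement of the pattern. It uses neither the hidden vectors nor the spectrum of the pattern, and it is unchanged if the pattern is sketched at an unknown positive scale. Its rank cannot be reduced by much.

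\begin{proposition}[Limit of weighting]\label{prop:det}
Let $n\ge2q+2$. Let $A$ be an ensemble of rank $q$, and $w$ a real random variable, possibly dependent on $A$, with $\E[|w|\,\|A\|_F]<\infty$. There is a PSD pattern $U$ such that, for $x=(1,0,\dots,0)^\top$,
\[
\big|\E\big[w\sign(\scp AU)\,x^\top Ax\big]-x^\top Ux\big|\ge(3q+3)^{-q-3}.
\]
\end{proposition}

In large dimension, a small bias $\delta$ on all patterns therefore requires $q\ge c\log(1/\delta)/\log\log(1/\delta)$, whatever the weights.

\section{Conclusion and perspectives}

The SPE of~\cite{DSJ} has vanishing distortion for patterns of rank one. From rank two on, in large dimension, the best distortion of a sketch of rank $q$ is of order $1/q$. For even $q$, pooling Gaussian DROPs is asymptotically optimal for both the relative bias and the isometry ratio. Negative weights reduce the required rank exponentially.

Three gaps remain. For even $q\ge4$, we locate the best additive distortion only between $1/(8q)$ and $2/(q-2)$. For odd $q$, we do not know the exact constants. Finally, a factor $\log\log(1/\delta)$ separates the ranks in Props.~\ref{prop:rich} and~\ref{prop:det}.

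\appendix

\section{Proofs}
\label{sec:proofs}

We begin with the inequalities for quadratic forms. The proof moves an inversion integral to the path of steepest descent. This device is classical for quadratic forms~\cite{Rice}, and the path is the ``spine'' of Kwa\'snicki~\cite{Kw}. What we add are the two pointwise comparisons~\eqref{eq:key} and~\eqref{eq:key2} along it.

\begin{proof}[Proof of Prop.~\ref{prop:quad}]
For $t>0$, let $X_t=\sum_j\mu_jG_j$, where the $G_j$ are independent gamma variables of shape $t$ and scale $1$. Then $Y_1+\dots+Y_r$ has the law of $2X_{r/2}$. Put $\sigma=\sum_j\mu_j$. Replacing $\mu$ by $-\mu$ if needed, we assume $\sigma\le0$. Let $M_*(v)=\arccos(e^{-v/q})$ for $v>0$. We will construct a function $M\ge0$, independent of $t$, such that
\begin{equation}\label{eq:rep}
\E|X_t|=\frac{2t^2}\pi\int_0^\infty e^{-tv}M(v)\,dv,\qquad M/M_*\text{ is non-increasing}.
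\end{equation}
If no $\mu_j$ is positive, then $\E|X_t|=t|\sigma|$ and the constant $M=\pi|\sigma|/2$ works. In Steps 1--3 we therefore assume that $\mu$ has entries of both signs.

\medskip\noindent\emph{Step 1: the path.}
Let $K(s)=\sum_j\log(1-\mu_js)$, with principal logarithms. It is analytic on the upper half-plane and near the interval $\mathcal I=(1/\min_j\mu_j,\,1/\max_j\mu_j)$. When the real part of $s$ lies in $\mathcal I$, we have $\E e^{sX_t}=e^{-tK(s)}$. On $\mathcal I$, the function $K$ is strictly concave and tends to $-\infty$ at both ends. Since $K'(0)=-\sigma$, its maximiser satisfies $s_0\ge0$, with equality exactly when $\sigma=0$. Put $v_0=K(s_0)\ge0$.

For $s=\alpha+i\beta$ with $\beta>0$, set $z_j=\mu_j/(1-\mu_js)$. Then
\[
K'(s)=-\sum_jz_j,\qquad\Im K'(s)=-\beta\sum_j|z_j|^2<0.
\]
So $\Im K(\alpha+i\beta)$ is strictly decreasing in $\alpha$. Its limits at $-\infty$ and $+\infty$ are $\pi\,\#\{j:\mu_j<0\}$ and $-\pi\,\#\{j:\mu_j>0\}$. It thus has a unique zero $\alpha(\beta)$, which is smooth in $\beta$. For $\alpha\in\mathcal I$, we have $\Im K(\alpha+i\beta)/\beta\to K'(\alpha)$ as $\beta\to0$. Hence $\alpha(\beta)\to s_0$.

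On the path $s=\alpha(\beta)+i\beta$, the value $v=K(s)$ is real, and $dv/d\beta=K'(s)(\alpha'+i)\ne0$. Since $ds/dv=1/K'(s)$,
\begin{equation}\label{eq:beta}
\frac{d\beta}{dv}=\Im\frac1{K'(s)}=\beta\,\frac{\sum_j|z_j|^2}{|\sum_jz_j|^2}>0.
\end{equation}
As $|1-\mu_js|\ge|\mu_j|\beta$, the variable $v$ increases from $v_0$ to $\infty$ along the path.

\medskip\noindent\emph{Step 2: the representation.}
We have
\[
\E|X_t|=t|\sigma|+\frac2\pi\Im\int_{s_0}^{s_0+i\infty}\frac{e^{-tK(s)}-1}{s^2}\,ds.
\]
For $s_0=0$, this follows from $|y|=\frac2\pi\int_0^\infty(1-\cos\beta y)\beta^{-2}d\beta$. For $s_0>0$, it follows from $|y|=2y_+-y$ and $y_+=\frac1{2\pi i}\int_{s_0+i\R}e^{sy}s^{-2}ds$; the term $-1$ only adds a real number to the integral.

The integrand is analytic near $s_0$, because $K(s)=O(s^2)$ when $s_0=0$. For large $\beta$, it is bounded by $2|s|^{-2}$ on the line $\Im s=\beta$, so any segment of that line contributes at most $2\pi/\beta$. By Cauchy's theorem, we may integrate along the path of Step 1 instead.

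On this path, write $\zeta=1/s=\xi-i\rho$, so that $\rho=\beta/|s|^2>0$ and $\Im(s^{-2}ds)=d\rho$. The product $(e^{-tv}-1)\rho$ tends to $0$ at both ends. When $s_0=0$, this uses $v=O(|s|^2)$ and $\rho\le1/|s|$. Integration by parts gives
\begin{equation}\label{eq:rho}
\E|X_t|=t|\sigma|+\frac{2t}\pi\int_{v_0}^\infty e^{-tv}\rho(v)\,dv.
\end{equation}
The identity in~\eqref{eq:rep} follows with $M=\pi|\sigma|/2$ on $(0,v_0]$ and $M(v)=\pi|\sigma|/2+\int_{v_0}^v\rho$ for $v>v_0$.

\medskip\noindent\emph{Step 3: the comparison.}
On the path, define $\theta_j=\arctan((\mu_j-\xi)/\rho)$ for $1\le j\le q$, and $\theta_0=\arctan(-\xi/\rho)$. Sums over $j$ still run from $1$ to $q$. We have
\[
1-\mu_js=\frac{\zeta-\mu_j}\zeta=\frac{\cos\theta_0}{\cos\theta_j}\,e^{i(\theta_0-\theta_j)},\qquad\mu_j=\rho(\tan\theta_j-\tan\theta_0),
\]
where $|\theta_0-\theta_j|<\pi$. With $L(\theta)=-\log\cos\theta$, the equation $K(s)=v$ becomes
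\begin{equation}\label{eq:means}
\frac1q\sum_j\theta_j=\theta_0,\qquad\frac1q\sum_jL(\theta_j)=L(\theta_0)+\frac vq.
\end{equation}

We claim that $M=\sum_j\mu_j\theta_j$ for $v>v_0$. Indeed, $d\theta_j=-\Im\frac{d\zeta}{\zeta-\mu_j}$ and $\zeta\,dv=\sum_j\frac{\mu_j\,d\zeta}{\zeta-\mu_j}$, so
\[
d\sum_j\mu_j\theta_j=-\Im(\zeta\,dv)=\rho\,dv.
\]
As $v\downarrow v_0$, each $\theta_j-\theta_0$ tends to $0$, and $\theta_0\to-\pi/2$ if $\sigma<0$. Thus $\sum_j\mu_j\theta_j\to\pi|\sigma|/2$, which proves the claim.

Define $\Psi$ on $[0,\infty)$ by $\Psi(L(\theta))=\theta\tan\theta$ for $|\theta|<\pi/2$. The derivative $\Psi'(L(\theta))=1+2\theta/\sin2\theta$ increases with $|\theta|$. So $\Psi$ is convex and, as $\Psi(0)=0$, superadditive. By~\eqref{eq:means} and Jensen's inequality, for $v>v_0$,
\begin{align}
\frac M{M'}&=\sum_j\theta_j(\tan\theta_j-\tan\theta_0)=\sum_j\Psi(L(\theta_j))-q\,\Psi(L(\theta_0))\notag\\
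&\ge q\,\Psi\Big(L(\theta_0)+\frac vq\Big)-q\,\Psi(L(\theta_0))\ge q\,\Psi\Big(\frac vq\Big)=\frac{M_*}{M_*'}.\label{eq:key}
\end{align}
The last equality holds because $L(M_*)=v/q$. Hence $M/M_*$ is non-increasing on $(v_0,\infty)$. It is continuous, and non-increasing on $(0,v_0]$, where $M$ is constant. This proves~\eqref{eq:rep}.

\medskip\noindent\emph{Step 4: proof of (a).}
Integrating by parts and substituting $\theta=M_*(v)$, we get
\[
t^2\int_0^\infty e^{-tv}M_*(v)\,dv=t\int_0^{\pi/2}\cos^{qt}\theta\,d\theta=\sqrt{\frac{\pi t}{2q}}\ \gamma(qt).
\]
Up to a factor independent of $t$, the ratio $\E|X_t|/(\sqrt t\,\gamma(qt))$ is therefore the mean of $M/M_*$ under the probability density proportional to $e^{-tv}M_*(v)$. Raising $t$ to $t'$ reweights this density by the decreasing function $e^{-(t'-t)v}$. Two non-increasing functions have nonnegative covariance, so the mean does not decrease. Comparing $t=1/2$ with $t'=r/2$ gives (a).

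\medskip\noindent\emph{Step 5: proof of (b).}
Now $\sigma=s_0=v_0=0$. By homogeneity, we may replace $Y$ by $X_t$ with $t=1/2$. Since three of the $\mu_j$ are nonzero, $e^{-tK(s)}=O(|s|^{-3/2})$ at infinity. So $X_t$ has a continuous density $f$, and the same change of contour gives
\[
\pi f(0)=\Im\int_0^{i\infty}e^{-tK(s)}ds=\int_0^\infty e^{-tv}\frac{d\beta}{dv}\,dv=t\int_0^\infty e^{-tv}\beta\,dv.
\]
Let $z_*=\frac1q\sum_jz_j$. From $z_j-\mu_j=s\mu_jz_j$ and $\sigma=0$, we get $\sum_jz_j=s\sum_j\mu_j(z_j-z_*)$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_jz_j\Big|^2\le|s|^2\|\mu\|^2\Big(\sum_j|z_j|^2-\frac1q\Big|\sum_jz_j\Big|^2\Big).
\]
In view of~\eqref{eq:beta}, this says that
\begin{equation}\label{eq:key2}
\rho\le\|\mu\|^2\Big(\frac{d\beta}{dv}-\frac\beta q\Big).
\end{equation}
Inserting this in~\eqref{eq:rho} gives $\E|X_t|\le2t\|\mu\|^2f(0)(1-\frac1{qt})$. Since $\E X_t^2=t\|\mu\|^2$ and $t=1/2$, this is (b).

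Finally, if $\mu$ has $p=q/2$ entries equal to $1$ and $p$ equal to $-1$, then $Y_1+\dots+Y_r$ has the law of $2\chi_{rp}\,g$, with $g$ an independent standard normal variable. This gives equality in (a). It gives equality in (b) because $\E\chi_p=(p-1)\E\chi_p^{-1}$ for $p\ge2$.
\end{proof}

We turn to the pooled DROP. Its sampling error is controlled as in~\cite{DSJ}.

\begin{lemma}\label{lem:conc}
Let $A$ be a $p$-pooled DROP, where $p$ may be random, and let $\eta\in[-1,1]$ be any random variable on the same space. Let $(A_i,\eta_i)_{i=1}^m$ be independent copies of $(A,\eta)$, and put $Q=\frac1m\sum_i\eta_iA_i-\E[\eta A]$. If $0<\delta<1$ and $m\ge C\delta^{-2}k\log(en/k)$, then $|x^\top Qx|\le\delta\|x\|^2$ for all $x\in\Sigma_k$, with probability at least $1-2\exp(-c\delta^2m)$.
\end{lemma}

\begin{proof}
Given $p$, the vectors $d_j=(a_j-b_j)/\sqrt2$ and $d'_j=(a_j+b_j)/\sqrt2$ are independent and standard Gaussian. For symmetric $X$,
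\begin{equation}\label{eq:bil}
\scp AX=\sqrt{\frac\pi{2p}}\ \sum_{j=1}^pd_j^\top Xd'_j.
\end{equation}
For a unit vector $x$ and $|t|<1$, it follows that
\[
\E\big[\exp\big(t\sqrt{2/\pi}\,x^\top Ax\big)\,\big|\,p\big]=(1-t^2/p)^{-p/2}\le(1-t^2)^{-1/2}.
\]
So $\eta\,x^\top Ax$ has sub-exponential norm at most $C$. Bernstein's inequality~\cite[Cor.~5.17]{Ver} gives $\mathbb P(|x^\top Qx|>\delta/2)\le2e^{-c\delta^2m}$. On each of the $\binom nk$ coordinate spheres, take a $1/4$-net with at most $9^k$ points. The maximum of $|x^\top Qx|$ on the sphere is at most twice its maximum on the net. A union bound concludes.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:pool}]
By rotational invariance, take $U=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $V_i=\frac1p\sum_j(d_j)_i^2$ and $S=\sum_i\lambda_i^2V_i$. The $V_i$ are independent with law $\chi_p^2/p$, and $\E S=1$. Given the $d_j$, the variables~\eqref{eq:bil} are jointly Gaussian, so
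\[
\E\big[\sign(\scp AU)\scp AX\,\big|\,(d_j)_j\big]=S^{-1/2}\,\frac1p\sum_j\scp{Ud_j}{Xd_j}.
\]
By sign symmetry, the off-diagonal entries of $X$ contribute nothing on average. Therefore
\begin{equation}\label{eq:tau}
N(U)=\E\sqrt S,\qquad T(U)=\operatorname{diag}(\lambda_i\tau_i),\qquad\tau_i=\E[V_iS^{-1/2}],
\end{equation}
where $\lambda_i\tau_i$ is read as $0$ if $\lambda_i=0$. Let $h=2/p$ and $\Phi(t)=\E e^{-tS}=\prod_i(1+ht\lambda_i^2)^{-1/h}$. From $S^{-1/2}=\int_0^\infty e^{-tS}(\pi t)^{-1/2}dt$, we obtain
\[
\tau_i=\int_0^\infty\frac{\Phi(t)}{1+ht\lambda_i^2}\,\frac{dt}{\sqrt{\pi t}}.
\]
This is finite when $\lambda_i\ne0$, and $\tau_i<\tau_j$ whenever $|\lambda_i|>|\lambda_j|$. Part (a) follows.

For $p\ge2$, we have $\Phi(t)=O(1/t)$, so $\tau_0:=\E S^{-1/2}$ is finite. Since $-\Phi'/\Phi=\sum_i\lambda_i^2/(1+ht\lambda_i^2)$,
\begin{equation}\label{eq:ratio}
0\le\tau_0-\tau_i=\int_0^\infty\frac{ht\lambda_i^2\,\Phi(t)}{1+ht\lambda_i^2}\,\frac{dt}{\sqrt{\pi t}}\le-\frac h{\sqrt\pi}\int_0^\infty\sqrt t\,\Phi'(t)\,dt=\frac{\tau_0}p.
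\end{equation}
Jensen's inequality gives $\tau_0\ge1$, and also $(1-\frac1p)\tau_0\le\sum_i\lambda_i^2\tau_i=\E\sqrt S\le1$. Hence $1-\frac1p\le\tau_i\le1+\frac1{p-1}$, and $T(U)-U$ has operator norm at most $1/(p-1)$. Lemma~\ref{lem:conc} with $\eta=\sign\scp AU$ gives (b).
\end{proof}

We can now prove the three main bounds of Sec.~\ref{sec:limits}. From here on, $g_1,g_2,\dots$ are independent standard Gaussian vectors of $\R^n$, independent of the sketch, and $W_r=\sum_{i\le r}g_ig_i^\top$.

\begin{proof}[Proof of Prop.~\ref{prop:rip}]
Apply Prop.~\ref{prop:quad}(a) to the nonzero eigenvalues of $A$, padded with zeros to length $q$, and average over $A$. This gives
\begin{equation}\label{eq:wish}
\E N(W_r)\ge\sqrt r\ \frac{\gamma(rq/2)}{\gamma(q/2)}\ \E N(W_1).
\end{equation}
We have $\E N(W_1)\ge nN_-$. Since $\E\|W_r\|_F^2=rn(n+r+1)$, we also have $\E N(W_r)\le N_+\sqrt{rn(n+r+1)}$. The lower bound follows.

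For the pooled DROP, \eqref{eq:tau} shows that $N(U)$ is a symmetric concave function of $(\lambda_1^2,\dots,\lambda_r^2)$ on the simplex. Its minimum is its value $\gamma(p)$ at a vertex, and its maximum is its value $\gamma(rp)$ at the centre.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:two}]
Restricting to the first $30q$ coordinates does not increase ranks, so we assume $n=k=30q$. Let $(u_1,u_2)$ be a uniformly random orthonormal pair, let $\phi$ be independent and uniform in $(0,\pi/4)$, and put
\[
U_\phi=\cos\phi\ u_1u_1^\top+\sin\phi\ u_2u_2^\top.
\]
Fix a realisation of the sketch. Call $(u_1,u_2,\phi)$ \emph{good} if some $\kappa$ satisfies~\eqref{eq:spe} for $U_\phi$ with $\delta=1/(8q)$. Let $P$ be the probability that the triple is not good. It suffices to prove $P\ge c/q^2$ for every realisation, since Fubini's theorem then provides the fixed pattern. If all $A_i$ vanish, then $P=1$. Otherwise, we view the realisation as an ensemble and use~\eqref{eq:TN}.

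\medskip
First, we show that $F(\phi)=\E_{u_1,u_2}N(U_\phi)$ must vary. Let $F_*>0$ be its maximum on $[0,\pi/4]$. By rotational invariance, $\E N(W_1)=nF(0)$ and $\E N(W_2)\le F_*\sqrt{2n(n+3)}$. So~\eqref{eq:wish} yields
\[
F_*\ge\frac{\gamma(q)}{\gamma(q/2)}\,e^{-3/(2n)}F(0).
\]
The integral formula for the digamma function gives $(\log\gamma)'(z)=\frac12\int_0^\infty e^{-zt}\tanh(t/2)\,dt$. Hence
\[
q\log\frac{\gamma(q)}{\gamma(q/2)}=\int_0^\infty\frac{\tanh(t/2q)}{2t/q}\,\big(e^{-t/2}-e^{-t}\big)\,dt.
\]
This increases with $q$, and equals $2\log(\pi/\sqrt8)>0.21$ at $q=2$. As $3/(2n)=0.05/q$, we obtain
\begin{equation}\label{eq:gap}
F_*-F(0)\ge\big(1-e^{-0.16/q}\big)F_*\ge\frac{0.15}q\,F_*.
\end{equation}

\medskip
Second, we show that good triples cannot account for this variation. Let $S_j=u_j^\top T(U_\phi)u_j$ for $j=1,2$. The function $\phi\mapsto N(U_\phi)$ is Lipschitz. Its value and, almost everywhere, its derivative are
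\[
N=S_1\cos\phi+S_2\sin\phi,\qquad N'=-S_1\sin\phi+S_2\cos\phi.
\]
For a good triple, \eqref{eq:spe} at $x=u_1$ and $x=u_2$ places $\kappa(S_1,S_2)$ within distance $\sqrt2\,\delta$ of $(\cos\phi,\sin\phi)$. So $\kappa(N,N')$ is within $\sqrt2\,\delta$ of $(1,0)$, and
\[
|N'|\le\frac{\sqrt2\,\delta}{\sqrt{1-2\delta^2}}\,N\le\frac{0.178}q\,N.
\]
For every triple, $|N'|\le N(u_1u_1^\top)+N(u_2u_2^\top)$. A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$~\cite[Ch.~5]{Jan}, hence $\|f\|_{L^2}\le9\|f\|_{L^1}$ by H\"older's inequality. In polar coordinates, this gives $\|u_1^\top A_iu_1\|_{L^2}\le9\|u_1^\top A_iu_1\|_{L^1}$ for each $i$. Thus $\|N'\|_{L^2}\le18F(0)\le18F_*$. Applying the Cauchy--Schwarz inequality on the triples that are not good,
\[
F_*-F(0)\le\frac\pi4\,\E|N'|\le\Big(\frac{0.14}q+15\sqrt P\Big)F_*.
\]
With~\eqref{eq:gap}, this gives $P\ge(1500\,q)^{-2}$.
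\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:rel}]
The upper bound is trivial for $q=2$. For $q=2p\ge4$, take $\delta=1/(q-1)$ and $\kappa=(1+\delta)/\tau_0$. Since $(1+\delta)(1-\frac1p)=1-\delta$, \eqref{eq:rel} follows from~\eqref{eq:tau} and~\eqref{eq:ratio}.

For the lower bound, fix $\delta<1$, and suppose that ensembles of rank $q$ with relative bias at most $\delta$ exist along a sequence $n\to\infty$. Put $\Lambda=(1+\delta)/(1-\delta)$. We must show that $q\ge3$ and $\Lambda\ge q/(q-2)$. For a PSD pattern, the left side of~\eqref{eq:rel} implies $\kappa N(U)\ge1-\delta$. The right side then gives, by homogeneity,
\begin{equation}\label{eq:loew}
x^\top T(U)x\le\Lambda\,N(U)\,\frac{x^\top Ux}{\|U\|_F^2}\qquad\text{for all PSD }U\ne0\text{ and all }x.
\end{equation}

\medskip
First, we pass to the limit in $n$. Normalise $\E\|A\|_F=1$. Let $\mu\in\mathbb S^{q-1}$ list the nonzero eigenvalues of $A/\|A\|_F$ in decreasing order, padded with zeros. Let $\nu_n$ be its law after weighting the probability by $\|A\|_F$. Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$. Given $\mu$, let the $Y_i$ be as in Prop.~\ref{prop:quad}, and put $Z_r=Y_1+\dots+Y_r$.

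Fix $r\ge1$ and $\epsilon>0$, and apply~\eqref{eq:loew} to $x=g_{r+1}$ and $U=W_r+\epsilon xx^\top$. We have
\[
\E\,x^\top T(U)x=\int\E\big[\sign(Z_r+\epsilon Y_{r+1})Y_{r+1}\big]d\nu_n,\qquad\E N(U)=\int\E|Z_r+\epsilon Y_{r+1}|\,d\nu_n.
\]
Both integrands are continuous in $(\mu,\epsilon)\in\mathbb S^{q-1}\times[0,\infty)$, by dominated convergence. The ratio $x^\top Ux/\|U\|_F^2$ lies in $[0,1/\epsilon]$, and tends to $\epsilon/(r+\epsilon^2)$ in probability as $n\to\infty$. By Minkowski's inequality, $N(U)$ is bounded in $L^2$ uniformly in $n$. Therefore
\begin{equation}\label{eq:lim}
\int\E\big[\sign(Z_r+\epsilon Y_{r+1})Y_{r+1}\big]d\nu\le\frac{\Lambda\epsilon}{r+\epsilon^2}\int\E|Z_r+\epsilon Y_{r+1}|\,d\nu.
\end{equation}

\medskip
Second, let $\epsilon\to0$ in~\eqref{eq:lim}. With $\sigma=\sum_j\mu_j=\E Y$, we get $\int\sigma\,\E\sign(Z_r)\,d\nu\le0$. As $r\to\infty$, the integrand tends to $|\sigma|$ by the law of large numbers. Hence $\sigma=0$ for $\nu$-almost every $\mu$.

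\medskip
Finally, take $r=1$. When $\sigma=0$, we have $\E[\sign(Y_1)Y_2]=0$, so
\[
\E\big[\sign(Y_1+\epsilon Y_2)Y_2\big]=2\,\E\big[|Y_2|\,\mathbf 1\{Y_1\text{ lies between }0\text{ and }-\epsilon Y_2\}\big].
\]
Let $f_\mu(0)$ be the limit at $0$ of the density of $Y$. Dividing~\eqref{eq:lim} by $\epsilon$ and using Fatou's lemma as $\epsilon\to0$,
\[
\int2f_\mu(0)\,\E Y^2\,d\nu\le\Lambda\int\E|Y|\,d\nu.
\]
If $\sigma=0$ and $\mu$ has only two nonzero entries, then $Y$ is a multiple of a product of two independent standard normal variables, and $f_\mu(0)=\infty$. So $\nu$-almost every $\mu$ has at least three nonzero entries. In particular $q\ge3$, and Prop.~\ref{prop:quad}(b) gives $\Lambda\ge q/(q-2)$.
\end{proof}

It remains to treat weighted sign products.

\begin{proof}[Proof of Prop.~\ref{prop:rich}]
We keep the notation of~\eqref{eq:tau} and write $\tau_i(p)$. We first show that $\tau_i(p)$ is close to a polynomial in $h=2/p$. Let $J\ge1$, and let $R$ be the Taylor polynomial of degree $J-1$ of $s^{-1/2}$ at $s=1$. Then
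\[
|s^{-1/2}-R(s)|\le|s-1|^J\big(1+s^{-1/2}\big)\qquad(s>0).
\]
For $s\ge1$, this follows from Lagrange's remainder. For $s<1$, it holds because the coefficients of $s^{-1/2}$ in powers of $1-s$ are positive and decreasing.

Since $\E V_i^a=\prod_{b=0}^{a-1}(1+bh)$ for every integer $a\ge1$, the expectation $Q_i(h)=\E[V_iR(S)]$ is a polynomial in $h$ of degree at most $J$, with $Q_i(0)=R(1)=1$. Suppose that $p\ge8J$. As $S$ is a convex combination of the $V_i$, we have $\|S-1\|_{L^{2J}}\le\|V_1-1\|_{L^{2J}}\le C\sqrt{J/p}$ by Bernstein's inequality, and $\E S^{-2}\le\E V_1^{-2}\le3$. H\"older's inequality with exponents $4,2,4$ gives, for an absolute constant $C_1$,
\[
|\tau_i(p)-Q_i(2/p)|\le\E\big[V_i\,|S-1|^J(1+S^{-1/2})\big]\le(C_1J/p)^{J/2}.
\]

Next, take an integer $B\ge8$ and the pool sizes $p^{(j)}=B(J+j)$, for $0\le j\le J$. Lagrange interpolation at the nodes $2/p^{(j)}$ gives $Q_i(0)=\sum_jc_jQ_i(2/p^{(j)})$, where
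\[
c_j=(-1)^{J-j}\frac{(J+j)^J}{j!\,(J-j)!},\qquad\kappa:=\sum_j|c_j|\le\frac{(4J)^J}{J!}\le e^{3J}.
\]
Also $\kappa\ge\sum_jc_j=1$. It follows that $|\sum_jc_j\tau_i(p^{(j)})-1|\le(e^3\sqrt{C_1/B})^J$ for every $i$. Choose $J=\lceil\frac\varepsilon6\log\frac1\delta\rceil$, and $B$, depending only on $\varepsilon$, such that $e^3\sqrt{C_1/B}\le e^{-12/\varepsilon}$. The error is then at most $\delta^2\le\delta/2$. Moreover, $\kappa\le e^3\delta^{-\varepsilon/2}$ and $p^{(j)}\le2BJ\le C_\varepsilon\log(1/\delta)$.

Finally, let $p=p^{(j)}$ with probability $|c_j|/\kappa$, and let $\omega(p^{(j)})=\sign c_j$. By~\eqref{eq:tau}, the matrix $\kappa\,\E[\omega(p)\sign(\scp AU)A]$ is within $\delta/2$ of $U$ in operator norm. Lemma~\ref{lem:conc}, with $\eta=\omega(p)\sign\scp AU$ and accuracy $\delta/(2\kappa)$, completes the proof.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:det}]
Let $r=q+1$, and restrict to the first $2r$ coordinates. For $O$ uniform in the orthogonal group of $\R^r$, put
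\[
H=\begin{pmatrix}2I&I+O\\I+O^\top&2I\end{pmatrix},\qquad U=\frac H{\|H\|_F}.
\]
The matrix $H$ is PSD, and $\|H\|_F^2=12r+4\tr O$.

Fix $A$. Its upper right block $A_{12}$ has rank at most $q<r$, so $A_{12}z=0$ for some unit vector $z$. Replacing $O$ by $O(I-2zz^\top)$ preserves $\scp AH$ and the law of $O$, and reverses $\det O$. Hence $\E_O[\sign(\scp AU)\det O]=0$.

Now multiply the bias by $\det O$ and average over $O$. Only the target $x^\top Ux=U_{11}=(3r+\tr O)^{-1/2}$ contributes. So, for some $O$, the bias has modulus at least
\[
\big|\E[U_{11}\det O]\big|=\frac1{\sqrt{3r}}\,\Big|\sum_{j\ge0}\binom{-1/2}j\frac{m_j}{(3r)^j}\Big|,\qquad m_j=\E\big[(\tr O)^j\det O\big].
\]
The number $m_j$ is the multiplicity of the determinant representation in $(\R^r)^{\otimes j}$. It is thus nonnegative, and the alternating tensor gives $m_r\ge1$. The substitution $O\mapsto-O$ shows that $m_j=0$ unless $j-r$ is even. All nonzero terms of the series therefore have the same sign. Keeping the term $j=r$ and using $|\binom{-1/2}r|\ge1/(2r)$, we get the lower bound $(3r)^{-r-2}$.
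\end{proof}

\end{document}
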